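# On the Gain from Multiple Concentration Levels in Type Modulation with Receptor Blocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a ligand-receptor channel with $m$ molecule types and $N$ receptors per type, in which each type may block the receptors of the others. The receptors are in steady state, there is no environment noise, and the inputs have peak constraints only. Type modulation switches each type on or off at a single concentration level. We ask by what factor arbitrary levels can increase the capacity when the single levels are already optimized for the channel. We prove that this factor is $O(\log(N+1)+\log\log m)$ for all blocking rates and all peaks. We also construct channels on which it is $\Omega(\log(N+1)+\log\log m/\log\log\log m)$. Thus the gain is unbounded even with one receptor per type, and it stays unbounded if each type is given any fixed number of levels. If the blocking rate of a receptor does not depend on the blocking type, the worst-case gain is $\Theta(\log(N+1))$.

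## I. Introduction

In molecular communication, information can be carried by the type of the released molecules and by their concentration. A bacterial receiver senses them through ligand receptors, and the number of bound receptors is the output of a Binomial channel [3]. For a single type, this channel is well understood [4], [5]. With $N$ receptors and an unconstrained binding probability, its capacity is $\frac12\log N+O(1)$ [4].

Aminian, Mirmohseni, Nasiri Kenari and Fekri [1] compared level modulation with type modulation, which uses several types with one level each. They derived a single-level lower bound on the capacity and found it numerically tight at low peaks. They also introduced a model in which one type blocks the receptors of another. This model was extended to arbitrary pairwise blocking rates in [2]. Both papers evaluate the capacity under blocking numerically. We are not aware of a bound on how far single-level signalling can fall below it.

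Levels can help in two ways. First, a colony with many receptors can resolve several levels. Second, the transmitter can adapt the level of a type to the other types sent with it, so that none of them is blocked. The second effect is the main subject of this paper.

The closest results concern wireless power control, because the binding odds under blocking have the form of a signal-to-interference-plus-noise ratio. Chan et al. [6] show that the largest gain of optimal over on-off power control with $K$ users is $\Theta(\sqrt K)$ in generalized degrees of freedom. The best power rules depending only on link length lose a factor $\Theta(\log\log\Delta)$ in the size of the largest feasible link set, where $\Delta$ is the ratio of the extreme lengths [7]. They lose $\Omega(\log K)$ for weighted links in general metrics [8].

In those problems a single power vector is optimal, so the loss vanishes if the fixed powers are tailored to the network. Our fixed levels are tailored to the channel from the start. The difficulty is that the message is the set of active types, so one level vector must serve many sets.

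For the steady-state model with peak constraints only and no environment noise, we obtain the following results.

- Arbitrary levels increase the single-level capacity by at most a factor $O(\log(N+1)+\log\log m)$. For the special blocking rates used in [1] when $m>2$, the second term disappears (Theorem 1).
- For general blocking rates the second term is needed, up to a factor $\log\log\log m$. This holds even for $N=1$, and even against signalling with many fixed levels per type (Theorem 2 and Corollary 1).

Several of our tools are borrowed. Counting sets through small subsets is the idea of the container method [9]. Describing the solution of a convex program by a few constraints comes from sample compression [10] and scenario optimization [11]. Our construction uses layers of equal total weight, as in [8], and isolation by hashing [12]. Its analysis uses an encoding argument in the spirit of [13].

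Logarithms are natural unless a base is shown, and $c$ denotes a positive absolute constant that may change from line to line. Section II describes the model. Sections III and IV state the upper and lower bounds on the gain, and Section V concludes. The main proofs are in the appendices.

## II. System Model

We use the model of [1, Sec. V] with the pairwise rates of [2, eq. (9)]. For each type $i\in[m]=\{1,\dots,m\}$, the receiver has a colony of $N$ receptors. (This number is $nN/m$ in [1].) There is no intersymbol interference, no environment noise and no average constraint.

Let $\gamma_i$ and $\kappa_i$ be the association and dissociation rates of type $i$. We measure its concentration $x_i$ in units of $\kappa_i/\gamma_i$. The input lies in $\mathcal X=\prod_i[0,A_i]$, with peaks $0<A_i<\infty$. Put $\beta_{ii}=0$ and

$$
\beta_{ij}=\frac{\gamma_i^{Block,j}}{\kappa_i^{Block,j}}\cdot\frac{\kappa_j}{\gamma_j}\quad(j\ne i),\qquad J_i(x)=1+\sum_j\beta_{ij}x_j .
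$$

The off-diagonal entries $\beta_{ij}$ are arbitrary nonnegative numbers. Given $x$, the outputs are independent, with

$$
Y_i\sim \mathrm{Binomial}\Big(N,\ \frac{x_i}{x_i+J_i(x)}\Big).
$$

We compare two scenarios.

**Arbitrary levels:** The input $X$ has any distribution on $\mathcal X$. The capacity is $C=\sup I(X;Y)$.

**Fixed levels:** Each type $i$ is given at most $b$ levels in $(0,A_i]$, and $X_i$ is either zero or one of these levels. The capacity $C_b$ is the supremum of $I(X;Y)$ over the levels and over all joint input distributions. The case $b=1$ is type modulation.

### A. Capacity analysis

Let $Z=\{i:Y_i>0\}$ be the set of responding colonies, and let $q_i(x)=P(i\in Z\mid X=x)$. Since $q_i(x)=1-(1+x_i/J_i(x))^{-N}$, we have

$$
\frac{s}{1+s}\le q_i(x)\le\min\{1,s\},\qquad s=\frac{Nx_i}{J_i(x)}. \tag{1}
$$

For $L\in\mathcal X$ and $S\subseteq[m]$, let $L_S$ agree with $L$ on $S$ and vanish elsewhere. We call $S$ **$(L,\lambda)$-clear** if

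$$
J_i(L_S)\le\lambda NL_i\quad\text{for all } i\in S.
$$

We call $S$ **feasible** if it is $(x,4)$-clear for some $x\in\mathcal X$. Subsets of feasible sets are feasible. Let $\Phi$ be the number of feasible sets, and $\Phi_k$ the number with at most $k$ elements.

**Lemma 1.** (a) For every $x\in\mathcal X$, $\sum_iq_i(x)\le3C_1$. Hence $\mathbb E|Z|\le 3C_1$ for every input.

(b) Fix $L\in\mathcal X$ and $\lambda>0$. Each $(L,\lambda)$-clear set has at most $3(1+\lambda)C_1$ elements, and there are at most $\exp(6(1+\lambda)^2C_1)$ such sets.

## III. Upper Bound on the Gain

The first theorem limits the improvement over type modulation. It is proved in Appendix A, together with Lemmas 1–3.

**Theorem 1.** Consider any channel of Section II, and let $D=1+\lceil\log_2(1+4N\max_iA_i)\rceil$. Then

$$
C\le c\,\Big(\log(N+1)+\log\log\big(2+\min\{m,D\}\big)\Big)\,C_1 .
$$

If $\beta_{ij}=\alpha_i\theta_j$ for all $i\ne j$, with $\alpha_i,\theta_j\ge0$, then $C\le c\log(N+1)\,C_1$.

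The product form holds when the blocking and unblocking rates of a receptor do not depend on the blocking type, as assumed in [1] for $m>2$. The theorem rests on two lemmas.

**Lemma 2.** $C\le4\log\Phi+c\log(N+1)\,C_1$.

**Lemma 3.** For every integer $k\ge1$, $\ \log\Phi_k\le\log\Phi_{\lfloor k/2\rfloor}+c\,(k+C_1)$.

Feasible sets have $O(C_1)$ elements, so direct counting gives only $\log\Phi=O(C_1\log(m+1))$. Lemma 3 provides the exponential improvement. Its proof splits a feasible set into a part of at most $k/2$ elements and a bounded number of other parts. The first part determines a level vector under which each of the others is clear.

## IV. Lower Bound on the Gain

If $N=1$ and there is no blocking, the colonies are parallel binary-output channels and $C=C_1$. The next theorem, proved in Appendix B, shows that blocking alone can make the gain arbitrarily large.

**Theorem 2.** For all integers $r\ge2$ and $N,b\ge1$, there is a channel of Section II with $N$ receptors per type, equal peaks and $m$ types such that

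$$
\log m\le r^{cr}\log(2bN)\qquad\text{and}\qquad C\ge\frac rc\,C_b .
$$

The idea is as follows. Take two groups of types, and let each pair from different groups respond together only when its concentration ratio is near a prescribed value. Arbitrary levels can serve every pair. If the prescribed ratios are sufficiently unrelated, one level vector serves only the edges of a forest, so one member of a served pair nearly determines the other.

We place such tests at all $r$ depths of a tree, with $B$ bits of the message at each depth. Under fixed levels, the tests at a node make its message variables determine one another, unless many branches below it are silent. A silent branch carries nothing at any greater depth. As a result, fixed levels deliver only $O(B)$ of the $rB$ bits.

Let $G(m,N)$ be the supremum of $C/C_1$ over the channels of Section II with at most $m$ types and $N$ receptors per type.

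**Corollary 1.** For $m\ge16$ and $N\ge1$,

$$
\frac1c\Big(\log(N+1)+\frac{\log\log m}{\log\log\log m}\Big)\le G(m,N)\le c\,\big(\log(N+1)+\log\log m\big).
$$

*Proof.* The upper bound follows from Theorem 1. For a single type, $C_1\le\log2$, while $C$ tends to $\frac12\log N+O(1)$ as the peak grows [4]. Since also $G\ge1$, we get $G\ge\log(N+1)/c$. This suffices if $m$ is bounded or if $\log(N+1)\ge\log\log m$. Otherwise $\log(2N)\le\sqrt{\log m}$, and we apply Theorem 2 with $b=1$ and the largest $r$ for which $r^{cr}\le\sqrt{\log m}$. ∎

For $N=1$, Theorem 2 likewise gives $C/C_b=\Omega(\log\log m/\log\log\log m)$ with as many as $b=\lfloor e^{\sqrt{\log m}}\rfloor$ fixed levels per type.

## V. Conclusion

For peak-limited ligand-receptor channels without environment noise, we bounded the largest factor by which arbitrary levels improve on type modulation. The contribution of blocking is unbounded but at most doubly logarithmic in the number of types. The bounds have the same order when $N\ge\log m$. For fixed $N$, a factor $\log\log\log m$ remains between them.

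These are scaling results, and our constants are large. The construction needs very many types and a very wide concentration range, and Theorem 1 shows that both are necessary for a large gain at fixed $N$. Environment noise and average constraints are left open.

## Appendix A: Proof of Theorem 1

### A. Proof of Lemma 1

(a) Let $U$ be a uniformly random subset of $[m]$, and send the single-level input $x_U$. Switching other types off does not increase $J_i$, so $P(i\in Z)\ge q_i(x)/2$. The event $i\in Z$ implies $i\in U$, and the indicators of $U$ are independent. Hence

$$
C_1\ge\sum_iI(1_{i\in U};1_{i\in Z})\ge\sum_iP(i\in Z)\log2\ge\frac{\log2}{2}\sum_iq_i(x).
$$

(b) Put $t=1/(1+\lambda)$. If $S$ is $(L,\lambda)$-clear, then (1) gives $q_i(L_S)\ge t$ for $i\in S$. The size bound follows from (a).

Now let $U$ be uniform on the $(L,\lambda)$-clear sets, and send $L_U$. Let $R$ be independent of $U$ and contain each type independently with probability $t$. We can couple $R$ with the output so that $U\cap R\subseteq Z\subseteq U$. The chain rule gives Shearer's inequality $tH(U)\le H(U\cap R\mid R)$. Therefore

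$$
tH(U)\le H(Z)+\mathbb E|Z|\log2\le I(U;Z)+\mathbb E(|U|+|Z|)\log2\le6(1+\lambda)C_1. \qquad∎
$$

### B. A comparison lemma

**Lemma 4.** Let $X$ have finite support, and let $Z\subseteq[m]$ be a random set whose indicators are independent given $X$, with $q_i=P(i\in Z\mid X)$. Let $V\subseteq Z$ be any random set with $P(i\in Z\setminus V\mid X)\le q_i/4$ for all $i$. Then

$$
I(X;Z)\le4I(X;V)+14\,\mathbb E|Z|.
$$

*Proof.* Put $\nu=\mathbb E|Z|$, $\pi_i=P(i\in Z\mid Z\cap[i-1])$ and $\rho_i=P(i\in V\mid V\cap[i-1])$. The chain rule gives $H(V)\ge\mathbb E\sum_{i\in V}\log(1/\rho_i)$. Comparison with the law $S\mapsto\prod_{i\in S}q_i/\prod_i(1+q_i)$ gives $H(V|X)\le\mathbb E\sum_{i\in V}\log(1/q_i)+\nu$. The same steps apply to $Z$, so

$$
\mathbb E\sum_{i\in V}\log\frac{q_i}{\rho_i}\le I(X;V)+\nu,\qquad 
\mathbb E\sum_iq_i\log\frac{q_i}{\pi_i}\le I(X;Z)+\nu. \tag{2}
$$

The second inequality uses that $1_{i\in Z}$ and $\pi_i$ are independent given $X$. Write $\log^+=\max\{\log,0\}$. Since $q\log(\pi/q)\le\pi$, we obtain

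$$
\mathbb E\sum_iq_i\log^+\frac{q_i}{\pi_i}\le I(X;Z)+2\nu. \tag{3}
$$

Let $(Z',V')$ be a conditionally independent copy of $(Z,V)$ given $X$, with predictors $\pi_i',\rho_i'$. Encode the two copies together in the order $i=1,\dots,m$. Give the cases $i\in V$, $i\in Z\setminus V$ and $i\notin Z$ probabilities proportional to $\rho_i$, $\pi_i'$ and $1$. For the second copy use $\rho_i'$, $\pi_i$ and $1$. Entropy is at most the expected code length, so

$$
H(Z,Z')\le2\,\mathbb E\Big[\sum_{i\in V}\log\frac1{\rho_i}+\sum_{i\in Z\setminus V}\log\frac1{\pi_i'}\Big]+4\nu.
$$

Subtract $H(Z,Z'|X)\ge2\,\mathbb E\sum_{i\in Z}\log(1/q_i)$. Given $X$, the event $i\in Z\setminus V$ is independent of $\pi_i'$ and has probability at most $q_i/4$. By (2) and (3),

$$
I(X;Z)\le I(X;Z,Z')\le2\big(I(X;V)+\nu\big)+\tfrac12\big(I(X;Z)+2\nu\big)+4\nu .
$$

Rearranging proves the lemma. ∎

### C. Proof of Lemma 2

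The output alphabet is finite, so we may assume that $X$ has finite support. By Lemma 1(a), $I(X;Y)\le I(X;Z)+3C_1\log N$.

Given $X=x$, call $i$ *strong* if $J_i(x)\le NA_i$, and *weak* otherwise. Split $Z$ accordingly into $Z^s$ and $Z^w$. These sets are independent given $X$, so $I(X;Z)\le I(X;Z^s)+I(X;Z^w)$.

*Strong types.* Put $x_i'=\max\{x_i,J_i(x)/N\}$ for strong $i$, and $x'_i=0$ otherwise. Then $x'\in\mathcal X$, and (1) gives $q_j(x)x_j'\le x_j$. For strong $i$, the variable $J_i(x'_{Z^s})$ is independent of the event $i\in Z^s$ and has mean at most $J_i(x)\le Nx_i'$. By Markov's inequality, Lemma 4 applies to $Z^s$ and

$$
V=\{i\in Z^s:J_i(x'_{Z^s})\le4Nx_i'\}.
$$

This set is always feasible. Thus $I(X;Z^s)\le4\log\Phi+42C_1$.

*Weak types.* We may ignore types with $x_i=0$. For weak $i$, put $\eta_i=NA_i/J_i(x)<1$. Given $X=x$, the set $Z^w$ is distributed as the union of five independent copies of a set $\tilde Z$ that contains each weak $i$ independently with probability

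$$
\tilde q_i=1-(1+x_i/J_i(x))^{-N/5}\le\frac{x_i}{A_i}\cdot\frac{\eta_i}5 .
$$

Hence $I(X;Z^w)\le5I(X;\tilde Z)$.

Let $U$ contain each weak $i$ independently with probability $x_i/A_i$, and write $A=(A_1,\dots,A_m)$. With independent uniform variables $\zeta_i\in(0,1)$, realize

$$
\tilde Z=\{i\in U:\zeta_i\le\tilde q_iA_i/x_i\},\qquad Z^*=\{i\in U:\zeta_i\le q_i(A_U)\}.
$$

The set $Z^*$ is the response to the single-level input $A_U$, so $I(X;Z^*)\le C_1$.

Given $X=x$, the variable $J_i(A_U)$ has mean at most $J_i(x)$ and is independent of the event $i\in\tilde Z$. If $i\in U$ and $J_i(A_U)\le4J_i(x)$, then (1) gives $q_i(A_U)\ge\eta_i/(4+\eta_i)\ge\eta_i/5$. So Lemma 4 applies to $\tilde Z$ and $V=\tilde Z\cap Z^*$. Finally,

$$
I(X;V)\le I(X;Z^*)+\mathbb E|Z^*|\log2\le4C_1 .
$$

Therefore $I(X;Z^w)\le5(16+42)C_1$. ∎

### D. Proof of Lemma 3

Fix a feasible set $S$ with $|S|\le k$, and an $x$ for which it is $(x,4)$-clear. Put $\varepsilon=1/24$, $d=4/\varepsilon^2$ and $\chi=2d+1$.

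*Step 1: a sample estimates the blocking.* Let $T$ contain each element of $S$ independently with probability $\varepsilon$. For $v\in S$, let $Q_v$ consist of the $d$ elements $u\in S\setminus\{v\}$ with the largest weights $\beta_{vu}x_u$, or of all of them if there are fewer. We claim that, with probability at least $1-\varepsilon$,

$$
\sum_{u\in S\setminus Q_v}\beta_{vu}x_u\le48\sum_{t\in T}\beta_{vt}x_t. \tag{4}
$$

Assume that the left side is positive. Truncate all weights at the $d$th largest weight $y$, and let $\mu$ be their truncated sum. Then $\mu\ge dy$, and $\mu$ is at least the left side of (4). The truncated sum over $T$ has mean $\varepsilon\mu$ and variance at most $\varepsilon y\mu$. By Chebyshev's inequality, it is below $\varepsilon\mu/2$ with probability at most $4/(\varepsilon d)=\varepsilon$. This proves the claim.

Let $T_0$ be the set of $v\in S$ for which (4) fails. Fix an outcome with $|T|+|T_0|\le2\varepsilon k=k/12$, and put $S'=S\setminus(T\cup T_0)$. Join each $v\in S'$ to the elements of $Q_v\cap S'$. Every subgraph of this graph has average degree at most $2d$, so we can fix a proper coloring with $\chi$ colors. Write $u\sim v$ for distinct elements of $S'$ with the same color.

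For $\sigma\in[0,\infty)^T$, define

$$
\ell_v(\sigma)=1+\sum_{t\in T}\beta_{vt}\sigma_t,\qquad 
a_{vu}(\sigma)=\frac{\beta_{vu}\ell_u(\sigma)}{384N\ell_v(\sigma)},\qquad 
a_v(\sigma)=\sum_{u\sim v}a_{vu}(\sigma).
$$

Let $\sigma^0=(x_t)_{t\in T}$. For $u\in S$ we have $\ell_u(\sigma^0)\le J_u(x_S)\le4Nx_u$. Together with (4), this gives

$$
\ell_v(\sigma^0)\le4NA_v,\qquad a_v(\sigma^0)\le\tfrac12\qquad(v\in S'). \tag{5}
$$

*Step 2: random pairwise constraints.* Let $\xi_{vu}$, $v,u\in[m]$, be independent and uniform on $(0,1)$. The same array $\xi$ is used for every $S$. For $W\subseteq S'$, let $\Pi(W)$ be the set of $\sigma\ge0$ satisfying

$$
\ell_v(\sigma)\le4NA_v\quad(v\in W),\qquad a_{vu}(\sigma)\le\xi_{vu}\quad(u,v\in W,\ u\sim v).
$$

After multiplication by the positive denominators, these constraints are linear. If $\Pi(W)$ is nonempty, let $\sigma(W)$ be its point of least Euclidean norm. By (5),

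$$
P\big(\sigma^0\in\Pi(S')\big)=\prod_{v\in S'}\prod_{u\sim v}\big(1-a_{vu}(\sigma^0)\big)\ge2^{-k}. \tag{6}
$$

The least-norm point of a polyhedron in $\mathbb R^T$ is a nonnegative combination of the inward normals of its active constraints. By Carathéodory's theorem for cones, at most $|T|$ normals suffice. The point remains optimal when any other constraints are dropped. Each constraint involves at most two elements of $S'$. Thus, on the event in (6), some $W\subseteq S'$ with $|W|\le2|T|\le k/6$ has $\sigma(W)=\sigma(S')$.

*Step 3: the pairwise constraints control most sums.* When $\Pi(W)$ is nonempty, let

$$
R(W)=\{v\in S'\setminus W:a_v(\sigma(W))>12\}.
$$

Fix $W$ and condition on the rows $\xi_{v\cdot}$ with $v\in W$. This fixes $\sigma(W)$ and $R(W)$. For $\sigma(W)\in\Pi(S')$ to hold, every $v\in R(W)$ must satisfy $a_{vu}(\sigma(W))\le\xi_{vu}$ for all $u\sim v$. These events are independent for different $v$, and each has probability at most $e^{-12}$.

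So the probability that some $W$ has both $\sigma(W)\in\Pi(S')$ and $|R(W)|>k/4$ is at most $2^ke^{-3k}\le2^{-k-1}$. By Step 2, with probability at least $2^{-k-1}$ there is a $W$ with

$$
|W|\le k/6,\qquad\sigma(W)\in\Pi(S'),\qquad|R(W)|\le k/4. \tag{7}
$$

*Step 4: counting.* By averaging, we can fix $\xi$ so that (7) can be met for at least $2^{-k-1}\Phi_k$ sets $S$. For such a set, put

$$
P=T\cup T_0\cup W\cup R(W),\qquad L_v=\min\Big\{A_v,\frac{\ell_v(\sigma(W))}{4N}\Big\}\quad(v\in[m]).
$$

The set $P\subseteq S$ is feasible and has at most $k/2$ elements. The vector $L$ is determined by $T$, $W$ and the colors on $W$. Given $P$, there are therefore at most $(\chi+2)^k$ possibilities for $L$.

On $S'$ we have $L_v=\ell_v(\sigma(W))/(4N)$. If $U$ is a color class of $S\setminus P$ and $v\in U$, then $a_v(\sigma(W))\le12$ gives

$$
J_v(L_U)\le1+1152\,\ell_v(\sigma(W))\le4612\,NL_v .
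$$

Thus $S$ is the union of $P$ and $\chi$ sets that are $(L,4612)$-clear. By Lemma 1(b),

$$
2^{-k-1}\Phi_k\le\Phi_{\lfloor k/2\rfloor}\,(\chi+2)^k\exp\big(6\chi\cdot4613^2\,C_1\big). \qquad∎
$$

### E. Completion of the proof

If $S$ is $(x,4)$-clear, then $x_i\ge1/(4N)$ on $S$. Round each such $x_i$ up to the grid $\{A_i2^{-j}:0\le j<D\}$. It grows by at most a factor two, so $S$ is clear with $\lambda=8$ at the rounded levels. A uniformly random grid vector agrees with these levels on $S$ with probability $D^{-|S|}$. Lemma 1(b) now gives $\Phi_k\le D^ke^{486C_1}$. Since also $\Phi_k\le(m+1)^k$,

$$
\log\Phi_k\le k\Lambda+486C_1,\qquad\Lambda=\log(2+\min\{m,D\}). \tag{8}
$$

By Lemma 1(b), $\Phi=\Phi_k$ for $k=\lfloor15C_1\rfloor$. Apply Lemma 3 repeatedly, stopping after $\lceil\log_2\Lambda\rceil$ steps or when $k=0$. Each step costs at most $cC_1$, and at the end $k\le15C_1/\Lambda$. By (8), $\log\Phi\le c(1+\log\Lambda)C_1$. Lemma 2 gives the first assertion.

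Now let $\beta_{ij}=\alpha_i\theta_j$, and let $S\neq\emptyset$ be $(x,4)$-clear. Put $s_0=\sum_{j\in S}\theta_jx_j$ and $L_i(s)=(1+\alpha_is)/(8N)$. Obtain $S'$ by deleting from $S$ an element that maximizes $\theta_jx_j$. For $i\in S'$ we have $J_i(x_S)\ge(1+\alpha_is_0)/2$, so $L_i(s_0)\le x_i$. It follows that

$$
\sum_{i\in S'}\theta_iL_i(s)\le s\qquad\text{for all }s\ge s_0 .
$$

Indeed, $L_i(s)/s$ decreases in $s$, and if $s_0=0$ then $\theta$ vanishes on $S$.

Take the largest $s\in[s_0,\sum_j\theta_jA_j]$ with $L_i(s)\le A_i$ for all $i\in S'$. Then $S'$ is clear with $\lambda=8$ at the levels $\min\{A_i,L_i(s)\}$. This $s$ is either the right endpoint or the solution of $L_i(s)=A_i$ for some $i\in S'$ with $\alpha_i>0$. It therefore takes at most $\Phi_1$ values.

Counting the deleted element as well gives $\Phi\le\Phi_1^2e^{486C_1}$. Every feasible singleton is $(A,4)$-clear, so $\Phi_1\le e^{150C_1}$. Lemma 2 gives the second assertion. ∎

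## Appendix B: Proof of Theorem 2

### A. An isolating family

Let $n=4^d$ be the smallest power of four with $n\ge r^2$.

**Lemma 5.** There is a multiset $\mathcal V$ of subsets of $[n]$, with $16n^2\le|\mathcal V|\le32n^{5/2}$, such that a uniformly random $V\in\mathcal V$ satisfies

$$
P(V\cap F=\{i\})\ge\frac1{22\sqrt{n|F|}}\qquad\text{whenever } i\in F\subseteq[n].
$$

*Proof.* Identify $[n]$ with a subset of the field $\mathbb F$ of order $4n$. For $0\le t\le d$, fix a set $I_t\subseteq\mathbb F$ of size $4^t$. For each $(y,y')\in\mathbb F^2$, put $2^{d-t}$ copies of $\{i\in[n]:yi+y'\in I_t\}$ into $\mathcal V$. Then $|\mathcal V|=16n^2(2^{d+1}-1)$, and scale $t$ has probability at least $2^{-t-1}$.

Given $t$, the events $i\in V$ are pairwise independent, each with probability $p=4^t/(4n)$. Take the largest $t$ with $4^t\le n/|F|$. At this scale, $V\cap F=\{i\}$ has probability at least $p-|F|p^2\ge3p/4$. The overall probability is at least $3\cdot2^t/(32n)\ge3/(64\sqrt{n|F|})$. ∎

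### B. The channel

A *test* is an ordered pair $(V_0,V_1)\in\mathcal V^2$, counted with multiplicity. It has two *slots*, numbered $0$ and $1$, and slot $s$ carries the set $V_s$. The total number of slots is $K=2|\mathcal V|^2$, so $n^4\le K\le2^{11}n^5$. Put

$$
h=\lceil\log_2(2bN)\rceil,\qquad h_j=hK^{r-j},\qquad B=nhK^r .
$$

Take a complete $K$-ary tree of depth $r$, and identify the children of each internal node with the slots. Each node at depth $j<r$ owns $n$ *variables* of $h_j$ bits each. The variables at each depth thus hold $B$ bits in total. If the path to a leaf passes from a node $z$ through a slot carrying $V$, the leaf *sees* the variables of $z$ indexed by $V$.

A **molecule type** is a leaf together with values for the variables that it sees. Hence

$$
\log_2m\le r\log_2K+n\sum_{j<r}h_j\le3B\le r^{cr}\log(2bN).
$$

A *label* at depth $j$ consists of a node $z$ at depth $j$, a test $(V_0,V_1)$, and values for the variables of $z$ in $V_0\cup V_1$. For $j=r-1,\dots,0$ in turn, put

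$$
\tau_j=1+\sum_{j<j'<r}\max\{\omega_g:g\text{ is a label at depth }j'\},
$$

and assign the *offsets* $\omega_g=\tau_j(4m),\ \tau_j(4m)^2,\ \tau_j(4m)^3,\dots$ to the labels $g$ at depth $j$, in any order.

Let $\Gamma=2m^2N^2$. For distinct types $u,v$, define the blocking as follows.

- They are *incompatible* if they have the same leaf or give different values to some variable. Then $\beta_{uv}=\beta_{vu}=\Gamma$.
- They are *linked* if they are not incompatible and their paths separate through the two slots of one test. Suppose that this happens at a node of depth $j$, with $u$ below slot $1$. Together they determine a label $g$, and we set $\beta_{uv}=\Gamma^{\omega_g-\tau_j}$ and $\beta_{vu}=\Gamma^{-\omega_g-\tau_j}$.
- Otherwise $\beta_{uv}=\beta_{vu}=0$.

The common peak is the largest concentration used in the next subsection.

### C. Arbitrary levels

Let the message be a uniformly random assignment of all variables, which has $rB$ bits. It selects one type at each leaf and one label for each test at each internal node. Send each selected type $u$ at the level $x_u=\Gamma^{1+\sum\omega_g}$. The sum runs over the selected labels of the tests whose slot $1$ lies on the path to $u$. Send no other types.

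No two selected types are incompatible. Suppose that selected types $u,v$ are linked at depth $j$ with label $g$, and that $u$ is below slot $1$. The offsets above depth $j$ cancel, so

$$
|\log_\Gamma(x_u/x_v)-\omega_g|\le\tau_j-1 .
$$

Hence $\beta_{uv}x_v\le x_u/\Gamma$ and $\beta_{vu}x_u\le x_v/\Gamma$. Since $x_u\ge\Gamma$, every selected type has $J_u(x)\le mx_u/\Gamma$.

All selected types therefore respond with probability at least $1-m^2/\Gamma\ge1/2$. By Lemma 5, every variable is seen by some leaf, so such an output determines the message. Consequently

$$
C\ge\tfrac12\,rB\log2. \tag{9}
$$

### D. Fixed levels give short lists

Fix $L\in\mathcal X$. Call a set $S$ of types **$L$-quiet** if $L_u>0$ and $\beta_{uv}L_v<\Gamma L_u$ for all $u,v\in S$. A quiet set contains no incompatible pair. In particular, it has at most $K^r$ elements.

**Lemma 6.** For each depth $j$, one can give every type a list of at most $\log_2m$ labels with the following property. If $\{u,v\}$ is $L$-quiet and linked at depth $j$, its label is in the list of $u$ or of $v$.

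*Proof.* Form the graph of these pairs. Direct each edge from the type $v$ below slot $0$ to the type $u$ below slot $1$. Quietness gives

$$
|\log_\Gamma L_u-\log_\Gamma L_v-\omega_g|<\tau_j+1\le2\tau_j .
$$

On a simple cycle, let $n_g$ be the signed number of edges with label $g$. Then $|n_g|\le m$ and $|\sum_gn_g\omega_g|<2m\tau_j$. If some $n_g$ were nonzero, the largest offset with a nonzero coefficient would give

$$
\Big|\sum_gn_g\omega_g\Big|\ge4m\tau_j\Big(1-\frac m{4m-1}\Big)>2m\tau_j .
$$

So every $n_g$ vanishes. There is therefore a map $\psi$ from the types to the integer lattice with one coordinate per label, such that $\psi(u)-\psi(v)$ is the $g$th unit vector on each edge with label $g$.

We use the standard fact that a nonempty finite set $P$ of lattice points contains a point with at most $\log_2|P|$ lattice neighbors in $P$. To see this, split $P$ into two nonempty parts by a threshold on one coordinate and apply induction to the smaller part. Each point has at most one neighbor across the split.

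Delete such points one at a time from the image of $\psi$. When a point is deleted, record the coordinate directions of its remaining neighbors. The list of $u$ is the record of $\psi(u)$. ∎

### E. Counting quiet sets

**Lemma 7.** For every $L\in\mathcal X$, there are at most $2^{cB}$ $L$-quiet sets.

*Proof.* We describe an $L$-quiet set $S$ to a decoder that knows the lists of Lemma 6. First give the set of leaves used by $S$, in $K^r$ bits. Call a node or slot *occupied* if it lies on the path to one of these leaves. The types in $S$ give consistent values to the variables seen by these leaves, and it remains to describe those values.

Process the occupied internal nodes from the root downward. Consider a node $z$ at depth $j$, and let $\delta_z$ be the fraction of its slots that are unoccupied. Let $F\subseteq[n]$ index the seen variables of $z$ that have not yet been described.

For distinct $i,k\in F$, a test *isolates* $(i,k)$ if $V_0\cap F=\{i\}$ and $V_1\cap F=\{k\}$. If both slots of a test are occupied, $S$ determines its label. Say that $i$ *unlocks* $k$ if some test has the following three properties:

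- it isolates $(i,k)$ or $(k,i)$;
- both of its slots are occupied;
- its label is in the list of some $u\in S$ below the slot whose set contains $i$.

By Lemma 6, if a test with both slots occupied isolates $(i,k)$, then $i$ unlocks $k$ or $k$ unlocks $i$.

*Rounds.* While some $i\in F$ unlocks at least $|F|/8$ elements, write the value of $i$, using $h_j$ bits. For each $k$ that it unlocks, write $k$, the corresponding type $u$, and the position of the label in the list of $u$. The label contains the value of $k$. Then remove $i$ and all these $k$ from $F$.

To specify $u$, we need only its leaf and its values at depths greater than $j$. The other variables that it sees have already been described, because $i$ is the only one in $F$. The record for one $k$ therefore takes at most

$$
\frac{2nh_j}{K}+c\,(r\log K+\log n+\log\log m)\le\frac{c\,h_j}{n}
$$

bits. Here we used $K\ge n^4$, $r\le n$, $h_j\ge hK$ and $\log_2m\le3nhK^r$. There are at most $n$ records. Each round removes at least one eighth of $F$, so there are $O(\log n)$ rounds. Including indices and delimiters, the rounds take at most $c\,h_j\log n$ bits.

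*The remainder.* Suppose that the rounds stop with $|F|=f\ge2$. Each element then unlocks fewer than $f/8$ others. So there are at least $f(f-1)-f^2/4\ge f^2/4$ ordered pairs in which neither element unlocks the other. Every test that isolates such a pair has an unoccupied slot.

By Lemma 5, each pair is isolated by a fraction at least $1/(484nf)$ of the tests. No test isolates two ordered pairs. Hence

$$
\delta_z\ge\frac12\cdot\frac{f^2}4\cdot\frac1{484nf}\ge\frac f{4000n}.
$$

In all cases $f\le1+4000n\delta_z$. We write these remaining values directly.

*The total.* Node $z$ costs at most $c\,h_j(\log n+n\delta_z)$ bits. Since $nh_j=BK^{-j}$, the whole description has length at most

$$
K^r+cB\Big(\frac{r\log n}n+\sum_zK^{-\mathrm{depth}(z)}\delta_z\Big),
$$

where the sum runs over the occupied internal nodes.

The term for $z$ is the probability that a uniformly random root-to-leaf path reaches $z$ and then enters an unoccupied slot. These events are disjoint, so the sum is at most $1$. Also $r\log n\le n$, because $n\ge r^2$. The description therefore has at most $cB$ bits. ∎

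### F. Completion of the proof

Fix at most $b$ positive levels for each type. We may assume that each type has at least one. Let $\mathcal Q$ be the family of sets that are $x$-quiet for some input $x$ using these levels. If $L$ picks one of the levels of each type uniformly and independently, each member of $\mathcal Q$ is $L$-quiet with probability at least $b^{-K^r}$. By Lemma 7, $|\mathcal Q|\le b^{K^r}2^{cB}$.

For any such input $x$, if $\beta_{uv}x_v\ge\Gamma x_u$ for some $v$, then $q_u(x)\le N/\Gamma$ by (1). Hence $P(Z\notin\mathcal Q)\le mN/\Gamma$. Given $Z\in\mathcal Q$, the output $Y$ takes at most $N^{K^r}$ values. It follows that

$$
I(X;Y)\le H(Y)\le\log2+\log|\mathcal Q|+K^r\log N+\frac{mN}\Gamma\,m\log(N+1)\le cB,
$$

where we used $K^r\log(bN)\le B$. Thus $C_b\le cB$, and (9) gives $C\ge(r/c)\,C_b$. ∎
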